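\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\pr}{\mathop{\mathbf{Pr}}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
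\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bO}{\mathbf{O}}

\title{Learning Intersections of PTFs:\\ A Short Proof via Label Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diakonikolas, Kane, Ma, Ren and Tran recently proved that intersections of $k$ degree-$2$ polynomial threshold functions can be PAC learned under the standard Gaussian on $\R^d$ in time $d^{O(k)}2^{O_k(\log^3(1/\eps))}$. We give a short proof of this theorem, using a different algorithm. The proof works for every degree $r$ and gives the stronger bound $d^{O(kr)}2^{O_{k,r}(\log^2(1/\eps))}$.

The algorithm does not look for the defining polynomials or for a subspace that contains them. It computes a least singular vector of one moment matrix, which is a polynomial $P$ that nearly vanishes on the decision boundary. To classify a point, it searches for a path to a labeled example along which $P$ stays away from zero, and copies that example's label. Two statements make up the analysis: labels almost never change along such paths, and such paths usually exist inside a random sphere of dimension $O_{k,r}(\log(1/\eps))$.
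\end{abstract}

\section{Introduction}

This paper is about learning an intersection of polynomial threshold functions (PTFs) from Gaussian examples. A point $\bx\in\R^d$ is labeled positive when it satisfies $k$ unknown polynomial inequalities. If the inequalities are linear, the label depends on a $k$-dimensional projection of $\bx$, and the known algorithms use low-degree moments to find this projection~\cite{Vem10,DKS18}. From degree two onwards there need be no such projection. Polynomial regression still applies~\cite{KOS08,Kan11}, but the exponent of $d$ in its running time is polynomial in $1/\eps$, where $\eps$ is the error.

Diakonikolas, Kane, Ma, Ren and Tran~\cite{DKMRT26} removed $\eps$ from this exponent in degree two, with an algorithm that runs in time $d^{O(k)}2^{O_k(\log^3(1/\eps))}$. They carry subspace recovery over to the space of quadratic features. This takes a regularity reduction, a Gaussian comparison theorem, a robust factorization theory for quadratics, two rounds of dimension reduction, and a polynomial approximation theorem for the hinge loss. Much of the argument is specific to degree two, and they ask whether an exponent independent of $\eps$ can be obtained in higher degree. Since most of the work goes into recovering the subspace, we ask:
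\begin{quote}
\emph{Can an intersection of PTFs be learned efficiently without recovering its relevant features?}
\end{quote}
We show that it can. The resulting proof takes a few pages and is the same in every degree.

\subsection{Our Results and Technical Contributions}

\begin{definition}[Intersections of degree-$r$ PTFs]
The class $\cH_{k,r}$ consists of the functions $f(\bx)=\Ind\{q_1(\bx)\ge0,\dots,q_k(\bx)\ge0\}$ on $\R^d$, where the $q_i$ are real polynomials of degree at most $r$. An \emph{example} is a pair $(\bx,f(\bx))$ with $\bx\sim\mathcal N(0,\mathbf I_d)$, and the \emph{error} of a hypothesis $h:\R^d\to\{0,1\}$ is $\pr[h(\bx)\ne f(\bx)]$.
\end{definition}

\begin{theorem}[Main result]\label{thm:main}
There is an algorithm that, given $k,r\ge1$, $d\ge2$, $\eps,\delta\in(0,1/2)$ and independent examples of an unknown $f\in\cH_{k,r}$, returns with probability at least $1-\delta$ a hypothesis of error at most $\eps$. The number of examples, the running time, and the time to evaluate the hypothesis are at most
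\[
d^{O(kr)}\,2^{O_{k,r}(\log^2(1/\eps))}\,\log(1/\delta).
\]
\end{theorem}

The constant in $O(kr)$ is absolute. As in~\cite{DKMRT26}, time counts arithmetic operations. The case $r=2$ is the main theorem of~\cite{DKMRT26}, with $\log^3$ improved to $\log^2$. For $r\ge3$, the theorem gives the running time asked for in that paper, which reports the bound $d^{O_{k,r}(\log^2(1/\eps))}$. The same paper shows that Statistical Query algorithms need complexity $d^{\Omega(k)}$ already for $r=2$.

\begin{remark}
Both algorithms are improper. The one in~\cite{DKMRT26} outputs a PTF in learned quadratic features, while our hypothesis stores examples and runs a graph search. The constant in our $O_{k,r}(\cdot)$ is computable from $k$ and $r$ (Remark~\ref{rem:constants}), but we do not estimate it.
\end{remark}

\paragraph{Technical contributions.}
The proof rests on two independent results.
\begin{enumerate}
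\item \emph{A boundary polynomial from approximate moments} (Theorem~\ref{thm:boundary}). Every unit vector in the approximate kernel of a certain moment matrix nearly vanishes on the decision boundary. The bound is dimension-free and needs no nondegeneracy assumption.
\item \emph{Connectivity on the sphere} (Theorem~\ref{thm:sphere}). For a low-degree polynomial $p$ on $\Sph^{n-1}$, every point of $\{|p|>\tau\}$, outside a set of exponentially small measure, is connected within $\{|p|>\tau\}$ to an orthogonal point.
\end{enumerate}
We use no result of~\cite{DKMRT26}, and none of the five components of their proof listed above is needed. The outside results that we use are classical and are stated in Section~\ref{sec:prelim}.

\subsection{Technical Overview}

\paragraph{A Polynomial that Vanishes on the Boundary.}
The product $Q=q_1\cdots q_k$ vanishes wherever $f$ jumps. Integration by parts turns this into linear equations for the coefficients of $Q$, and the matrix of the system consists of moments of $f$ of degree $O(kr)$. We estimate the matrix and take any approximate solution $P$ of norm one. This $P$ may be far from $Q$. We only need it to be small where $f$ jumps.

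\paragraph{Multiple Roots.}
To prove this, we restrict all polynomials to a random circle. The equations say that certain signed sums of $P^2$ over the jumps have nearly zero mean. We choose $2kr$ such sums, one for each possible multiplicity of a root of $Q$, so that the first nonzero sum is always positive. If all the means were exactly zero, the sums would therefore vanish one after another, and $P$ would vanish at every jump. The restrictions to a circle lie in a space whose dimension depends only on $k$ and $r$. Hence the {\L}ojasiewicz inequality makes this exact argument quantitative, with no dependence on $d$. Nearly double and nearly shared roots need no separate treatment.

\paragraph{Propagating Labels.}
Place the test point, a labeled example and $n-2$ fresh Gaussian vectors in the columns of a matrix $\bY$. For each unit vector $\bu\in\R^n$ the point $\bY\bu$ is a standard Gaussian, and each great circle of $\Sph^{n-1}$ is mapped to a random circle of the kind just discussed. We search a net of the sphere for a path from $\be_1$ to $\be_2$ along which $|P(\bY\bu)|$ is not small. For $n=O_{k,r}(\log(1/\eps))$, the net has quasipolynomial size.

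\paragraph{Why Paths Exist.}
By rotation invariance, it is enough that $\be_1$ is usually connected to \emph{some} orthogonal point. Call a point trapped if it is not. The trapped points of one component make acute angles with each other, so they have measure at most $2^{-n/2}$. There may be too many components for a union bound. We therefore take many well-separated points on a random subsphere of smaller dimension. This subsphere meets few components, and two of the points are rarely trapped in the same one. So few of the points are trapped.

\paragraph{Open Problems.}
We do not obtain polynomial dependence on $1/\eps$, which is conjectured for $r=2$ in~\cite{DKMRT26}. Our loss comes from discretizing the sphere. It is also natural to ask about other Boolean functions of PTFs. The only step that relies on $f$ being an intersection in an essential way is Lemma~\ref{lem:sign}.

\subsection{Related Work}

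\paragraph{Recovering a boundary from moments.}
The idea of finding a boundary polynomial in the kernel of a moment matrix is due to Lasserre and Putinar~\cite{LP15}, who work with exact moments of a bounded set whose boundary has known degree. They also choose the test function so that the candidate polynomial appears squared, as we do. V\'ari-Kakas and Wiedmer~\cite{VW26} use related equations to estimate a Gaussian truncated to an unknown set. They recover the parameters of the Gaussian but not the set, and they point out that their polynomial need not vanish on the boundary. From~\cite[Section~5]{DKMRT26} we take the idea of writing a moment as a signed sum over the jumps of a one-dimensional restriction, and the observation that at a simple root the derivative of $Q$ has the sign of the jump. Lemma~\ref{lem:sign} extends this observation to all multiplicities.

\paragraph{Geometry of polynomials and of the sphere.}
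Kane~\cite{Kan11} used random circles to bound the noise sensitivity of PTFs. Frankl and Wilson~\cite{FW81} showed that a subset of the sphere with no orthogonal pair is exponentially small. We need only the easy case of acute angles, which follows from the Brunn--Minkowski proof of concentration of measure~\cite{ABV98}. Counting components on random slices is a standard device in real geometry; see~\cite{YC04}.

\paragraph{Label propagation.}
Passing labels along a graph of unlabeled points is a familiar technique in semi-supervised learning, e.g.,~\cite{ZGL03}. Here the learner generates the unlabeled points itself, and $P$ determines the edges.

\paragraph{Organization of the Paper.}
Section~\ref{sec:prelim} lists the standard facts. Sections~\ref{sec:boundary} and~\ref{sec:sphere} prove the two results above, and Section~\ref{sec:algorithm} combines them to prove Theorem~\ref{thm:main}.

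\section{Preliminaries and Notation}\label{sec:prelim}

\paragraph{Notation.}
Put $D=kr$. The letters $c,C$ denote positive constants that depend only on $k$ and $r$ and may change from line to line. We write $t_+=\max\{t,0\}$. The space of polynomials of degree at most $m$ on $\R^d$ is $\cP_m(\R^d)$. The Gaussian $L_s$ norm is $\|\cdot\|_s$, and $\|\cdot\|=\|\cdot\|_2$. After replacing any zero polynomial $q_i$ by $1$ and rescaling, we assume that $\|q_i\|=1$ for all $i$. We set $Q=\prod_iq_i$ and $Q_i=\prod_{j\ne i}q_j$. A Gaussian matrix has independent $\mathcal N(0,1)$ entries.

\paragraph{Gaussian inequalities.}

\begin{fact}[Hypercontractivity, see~{\cite[Chapter~11]{OD14}}]\label{fact:hyper}
(i) If $P\in\cP_m(\R^d)$ and $s\ge2$, then $\|P\|_s\le(s-1)^{m/2}\|P\|$.
(ii) If $\bx,\bx'$ are $\kappa$-correlated standard Gaussian vectors, where $\kappa\in[-1,1]$, then every Borel set $A$ satisfies $\pr[\bx\in A,\ \bx'\in A]\le\pr[\bx\in A]^{2/(1+|\kappa|)}$.
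\end{fact}

\begin{fact}[Anti-concentration~{\cite[Theorem~8]{CW01}}]\label{fact:cw}
If $m\ge1$, $P\in\cP_m(\R^d)$, $\|P\|=1$ and $s>0$, then $\pr[|P(\bx)|\le s]=O(ms^{1/m})$ for a standard Gaussian $\bx$.
\end{fact}

\paragraph{Real algebraic geometry.}
By the Tarski--Seidenberg theorem, a set is semialgebraic exactly when it is defined by a first-order formula over the ordered field $\R$. A function is semialgebraic if its graph is.

\begin{fact}[{\L}ojasiewicz inequality~{\cite[Corollary~2.6.7]{BCR98}}]\label{fact:loj}
Let $\varphi,\psi$ be continuous semialgebraic functions on a compact semialgebraic set, and suppose that $\varphi$ vanishes wherever $\psi$ does. Then $|\varphi|^N\le A|\psi|$ for some positive integers $N$ and $A$.
\end{fact}

\begin{fact}[Milnor--Thom bound~{\cite[Theorem~2]{Mil64}}]\label{fact:milnor}
The common zero set in $\R^N$ of finitely many polynomials of degree at most $m$, where $m\geq 1$, has at most $m(2m-1)^{N-1}$ connected components.
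\end{fact}

\paragraph{Circles and spheres.}
A nonzero trigonometric polynomial $g$ of degree at most $m$ has at most $2m$ zeros per period, counted with multiplicity. It satisfies Bernstein's inequality $\max|g'|\le m\max|g|$. For compact $K\subset\R^n$, the Brunn--Minkowski inequality gives $\vol(K-K)\ge2^n\vol(K)$.

Distances on a sphere are geodesic, and $\sigma$ is the uniform probability measure. For $m\ge1$, a cap of radius $\theta\le\pi$ in $\Sph^m$ has measure $\int_0^\theta\sin^{m-1}t\,dt\big/\int_0^\pi\sin^{m-1}t\,dt$, so
\begin{equation}\label{eq:cap}
(\theta/\pi)^m\le\sigma(\text{cap})\le\theta^m/2 .
\end{equation}
The lower bound follows from $\sin(\theta t/\pi)\ge(\theta/\pi)\sin t$ on $[0,\pi]$. For the upper bound, the numerator is at most $\theta^m/m$ and the denominator is at least $2\int_0^{\pi/2}\sin^{m-1}t\cos t\,dt=2/m$.

\section{Finding a Boundary Polynomial via Moments}\label{sec:boundary}

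In this section $\bx$ and $\bw$ are independent standard Gaussians in $\R^d$, and
\[
\gamma(t)=\bx\cos t+\bw\sin t .
\]
We call $\gamma$ a \emph{Gaussian circle}. For each fixed $t$, the pair $(\gamma(t),\gamma'(t))$ has the same law as $(\bx,\bw)$. Our goal is a polynomial that is small somewhere on nearly every arc whose endpoints have different labels.

\begin{theorem}[Boundary polynomial]\label{thm:boundary}
There is an algorithm that, given $\eta\in(0,1)$, uses $Cd^{O(D)}\mathrm{poly}(1/\eta)$ examples and time and returns $P\in\cP_D(\R^d)$ with $\|P\|=1$. With probability at least $0.99$, this polynomial satisfies, for all $\theta\in[0,\pi]$ and $\tau\in(0,1)$,
\begin{equation}\label{eq:sound}
\pr_\gamma\Big[f(\gamma(0))\ne f(\gamma(\theta))\ \text{ and }\ |P(\gamma(t))|\ge\tau\text{ for all }t\in[0,\theta]\Big]\le\frac{C\eta^c}{\tau}.
\end{equation}
\end{theorem}

\subsection{The Moment Matrix}

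For a polynomial $T(\bx,\bw)$, write $T[t]=T(\gamma(t),\gamma'(t))$. The operator $\cR=\bw\cdot\nabla_\bx-\bx\cdot\nabla_\bw$ does not increase degrees, and $\frac{d}{dt}T[t]=(\cR T)[t]$ because $\gamma''=-\gamma$. Define the bilinear form
\[
B(P,T)=\E\big[f(\bx)\,\cR(PT)(\bx,\bw)\big],\qquad P\in\cP_D(\R^d),\quad T\in\cP_{3D}(\R^{2d}),
\]
where $P$ is a function of $\bx$ alone.

For a step function $F$ on $\R/2\pi\mathbb Z$, let $\Delta F(t)=F(t^+)-F(t^-)$, and call $t$ a \emph{jump} if $\Delta F(t)\ne0$. Take $F=f\circ\gamma$. Averaging over $t$ and then integrating over the arcs on which $F=1$ gives
\begin{equation}\label{eq:parts}
2\pi B(P,T)=\E\int_0^{2\pi}F(t)\,\frac{d}{dt}(PT)[t]\,dt=-\E\sum_t\Delta F(t)\,P(\gamma(t))\,T[t].
\end{equation}

\begin{lemma}\label{lem:kernel}
With $Cd^{O(D)}\mathrm{poly}(1/\eta)$ examples and time, one can compute $P\in\cP_D(\R^d)$ with $\|P\|=1$ such that, with probability at least $0.99$,
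\begin{equation}\label{eq:kernel}
|B(P,T)|\le\eta\|T\|\qquad\text{for all }T\in\cP_{3D}(\R^{2d}).
\end{equation}
\end{lemma}

\begin{proof}
At each jump of $F$ some $q_i\circ\gamma$ vanishes. So $B(Q,\cdot)=0$ by~\eqref{eq:parts}, and $Q\ne0$.

In the orthonormal Hermite bases, $B$ is a matrix with $d^{O(D)}$ entries. Each entry is the mean of a random variable with second moment at most $C$. Indeed, $(PT)[t]$ is a trigonometric polynomial of degree at most $4D$. For unit $P$ and $T$, Parseval's identity on each circle and Fact~\ref{fact:hyper}(i) therefore give
\[
\|\cR(PT)\|\le4D\|PT\|\le4D\|P\|_4\|T\|_4\le C.
\]
Form the empirical matrix $\widehat B$ from $Cd^{O(D)}/\eta^2$ examples, drawing a fresh $\bw$ for each. By Markov's inequality for the squared Frobenius norm, $\|\widehat B-B\|_{\mathrm{op}}\le\eta/4$ with probability at least $0.99$. In this case the linear functional $\widehat B(Q/\|Q\|,\cdot)$ has norm at most $\eta/4$. An approximate singular value decomposition then finds a unit $P$ for which $\widehat B(P,\cdot)$ has norm at most $\eta/2$, and~\eqref{eq:kernel} follows.
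\end{proof}

\subsection{Test Functions on a Single Circle}

This subsection is deterministic and does not involve $d$. Let $\cZ$ be the space of tuples $z=(p,g_1,\dots,g_k)$ of real trigonometric polynomials with $\deg p\le D$ and $\deg g_i\le r$. Give it the Euclidean norm $|z|^2=\frac1{2\pi}\int_0^{2\pi}(p^2+\sum_ig_i^2)\,dt$. For $z\in\cZ$, put
\[
\mu=\min_ig_i,\qquad F=\Ind\{\mu\ge0\},\qquad G=\prod_ig_i,\qquad G_i=\prod_{j\ne i}g_j .
\]
Every jump of $F$ is a sign change of some $g_i$, so there are at most $2D$ jumps. For $m=1,\dots,2D$, define
\[
S_m=\sum_{i=1}^k\ \sum_{\substack{1\le j\le m\\ j\text{ odd}}}g_i^{(j)}\,\big(G_i^{(m-j)}\big)^2,
\qquad\quad
a_m(z)=\sum_t\Delta F(t)\,p(t)^2\,S_m(t),
\]
where superscripts in parentheses denote derivatives. The function $S_m$ is designed to have the sign of the jump at a root of $G$ of order $m$, and to vanish at roots of higher order.

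\begin{lemma}\label{lem:sign}
If some $g_i$ is identically zero, or if $p$ vanishes at every jump of $F$, then all $a_m(z)$ are zero. Otherwise the sequence $a_1(z),\dots,a_{2D}(z)$ has a nonzero term, and its first nonzero term is positive.
\end{lemma}

\begin{proof}
If some $g_i$ is identically zero, then so is every term of every $S_m$. The first claim follows.

Now suppose that no $g_i$ is identically zero, and let $t$ be a jump. Let $\ell_i\ge0$ be the order of vanishing of $g_i$ at $t$. Then $G$ has order $\ell=\sum_i\ell_i\in\{1,\dots,2D\}$, and $G_i$ has order $\ell-\ell_i$. The term $(i,j)$ of $S_m(t)$ is zero unless $j\ge\ell_i$ and $m-j\ge\ell-\ell_i$. Hence $S_m(t)=0$ for $m<\ell$, and
\[
S_\ell(t)=\sum_{i:\ \ell_i\text{ odd}}g_i^{(\ell_i)}(t)\,\big(G_i^{(\ell-\ell_i)}(t)\big)^2 .
\]
All terms of this sum are nonzero. It runs over the $g_i$ that change sign at $t$, and there is at least one of these. Each of them is positive on the side of $t$ where $F=1$, so $g_i^{(\ell_i)}(t)$ has the sign of $\Delta F(t)$. Thus $\Delta F(t)S_\ell(t)>0$.

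Let $m$ be the least order of $G$ at a jump where $p\ne0$. By the above, $a_1=\dots=a_{m-1}=0$ and $a_m>0$.
\end{proof}

The quantity that we want to bound is
\[
b(z)=\max_{\theta\in[0,\pi]}\Big[\big(-\mu(0)\mu(\theta)\big)_+\cdot\min_{t\in[0,\theta]}|p(t)|\Big].
\]
Call a function $\varphi:\cZ\to\R$ \emph{tame} if it is continuous and semialgebraic, and there is an $\alpha>0$, its degree, such that $\varphi(sz)=s^\alpha\varphi(z)$ for all $s>0$.

\begin{lemma}\label{lem:tame}
The functions $a_m$ are tame of degree $2k+1$, and $b$ is tame of degree $3$. If $a_m(z)=0$ for all $m$, then $b(z)=0$.
\end{lemma}

\begin{proof}
The degrees can be read off from the definitions, since scaling $z$ does not change $F$.

Identify $t$ with the point $(\cos t,\sin t)$. Then $p(t)$, $g_i(t)$ and $S_m(t)$ are polynomials in this point and $z$. The statements $\Delta F(t)=1$, $\Delta F(t)=-1$ and $0\le t\le\theta\le\pi$ are first-order, and there are at most $2D$ jumps. Hence $a_m$ and $b$ are semialgebraic.

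The function $b$ is continuous, being the maximum over a compact interval of a jointly continuous function. For $a_m$, write $a_m=-\int_0^{2\pi}F\cdot(p^2S_m)'\,dt$ and take a sequence of tuples converging to $z$. The factor $(p^2S_m)'$ converges uniformly. If some entry $g_i$ of $z$ is identically zero, this factor tends to zero. Otherwise $F$ converges pointwise outside the finitely many zeros of $G$. In both cases the integral converges to $a_m(z)$.

Finally, suppose $b(z)>0$. Then there is an interval $[0,\theta]$ on which $p$ has no zero, with $\mu>0$ at one end and $\mu<0$ at the other. So no $g_i$ is identically zero, and $F$ has a jump at which $p\ne0$. By Lemma~\ref{lem:sign}, some $a_m(z)$ is nonzero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:boundary}}

\begin{proof}
Use Lemma~\ref{lem:kernel}, and fix a unit $P$ that satisfies~\eqref{eq:kernel}. Consider the random tuple
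\[
z=(P\circ\gamma,\ q_1\circ\gamma,\dots,q_k\circ\gamma)\in\cZ,
\]
for which $F=f\circ\gamma$. For $s\ge2$, Jensen's inequality gives $\E|z|^s\le\E[(P(\bx)^2+\sum_iq_i(\bx)^2)^{s/2}]$. By Fact~\ref{fact:hyper}(i), this is bounded in terms of $s,k,r$ alone.

\paragraph{Step 1: Each $a_m$ has small mean.}
The polynomial
\[
T_m=P\sum_{i=1}^k\ \sum_{\substack{1\le j\le m\\ j\text{ odd}}}(\cR^jq_i)\,(\cR^{m-j}Q_i)^2
\]
has degree at most $3D$ and satisfies $T_m[t]=p(t)S_m(t)$. In particular $|T_m(\bx,\bw)|=|T_m[0]|\le C|z|^{2k}$, so $\|T_m\|\le C$. By~\eqref{eq:parts} and~\eqref{eq:kernel},
\[
|\E a_m(z)|=2\pi|B(P,T_m)|\le C\eta .
\]

\paragraph{Step 2: An averaged {\L}ojasiewicz inequality.}
Let $\varphi,\psi\ge0$ be tame functions of degrees $\alpha,\beta$ that depend only on $k$ and $r$. We claim that if $\varphi$ vanishes wherever $\psi$ does, then
\begin{equation}\label{eq:avg}
\E\varphi(z)\le C\big(\E\psi(z)\big)^c .
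\end{equation}
Fact~\ref{fact:loj} gives $\varphi^N\le C\psi$ on the unit sphere of $\cZ$. Since $\varphi$ is bounded there, we may enlarge $N$ so that $N\ge\max\{2,\beta/\alpha\}$. By homogeneity, $\varphi(z)\le C|z|^{\alpha-\beta/N}\psi(z)^{1/N}$ on all of $\cZ$. H\"older's inequality and the moment bounds on $|z|$ now give~\eqref{eq:avg} with $c=1/N$.

\paragraph{Step 3: The mean of $b$ is small.}
Let $\psi_m=|a_1|+\dots+|a_m|$. Lemma~\ref{lem:sign} gives $a_1\ge0$, so $\E\psi_1\le C\eta$ by Step~1. For $m\ge2$, the same lemma shows that $(-a_m)_+$ vanishes wherever $\psi_{m-1}$ does. Both functions are tame by Lemma~\ref{lem:tame}. Since $|a_m|=a_m+2(-a_m)_+$, Step~1 and~\eqref{eq:avg} give
\[
\E\psi_m\le\E\psi_{m-1}+C\eta+C(\E\psi_{m-1})^c .
\]
By induction, $\E\psi_{2D}\le C\eta^c$. By Lemma~\ref{lem:tame}, we may also apply~\eqref{eq:avg} to $b$ and $\psi_{2D}$. Hence $\E b(z)\le\xi$ for some $\xi=C\eta^c$.

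\paragraph{Step 4: Conclusion.}
Suppose the event in~\eqref{eq:sound} occurs, and let $s>0$. Exactly one of $\mu(0),\mu(\theta)$ is negative. If both exceed $s$ in absolute value, then $b(z)\ge s^2\tau$. Otherwise some $|q_i|$ is at most $s$ at $\gamma(0)$ or at $\gamma(\theta)$. By Markov's inequality and Fact~\ref{fact:cw}, the event has probability at most $\xi/(s^2\tau)+Cs^{1/r}$. Taking $s=\xi^{1/3}$ proves~\eqref{eq:sound}.
\end{proof}

\begin{remark}\label{rem:constants}
The only constants above that are not explicit come from Fact~\ref{fact:loj}. For given integers $N$ and $A$, each of the inequalities $\varphi^N\le A\psi$ that we use is a first-order sentence with rational coefficients. So a valid pair can be found by enumeration and Tarski's decision procedure, in time depending only on $k$ and $r$. A single algorithm can therefore compute the constants in~\eqref{eq:sound} from $k$ and $r$.
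\end{remark}

\section{Connecting Orthogonal Points on the Sphere}\label{sec:sphere}

The result of this section concerns an arbitrary polynomial, and does not involve the target $f$.

\begin{definition}[Trapped points]
Let $U\subseteq\Sph^{n-1}$ be open. A point $\bu\in U$ is \emph{trapped} if its connected component in $U$ contains no point orthogonal to $\bu$.
\end{definition}

Since $U$ is open, a point $\bu\in U$ is untrapped exactly when a path in $U$ joins it to some $\bv$ with $\bu\cdot\bv<0$. This is an open condition, so the sets and events below are measurable.

\begin{theorem}[Few points are trapped]\label{thm:sphere}
For $D\ge1$ and $\eps\in(0,1/2)$, there is an explicit integer $n\ge3$ with $n=O(D^2\log(2D)\log(2D/\eps))$ such that the following holds. For every $p\in\cP_D(\R^n)$ and $\tau>0$, the trapped points of $U=\{\bu\in\Sph^{n-1}:|p(\bu)|>\tau\}$ have measure at most $\eps$.
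\end{theorem}

We first treat a single component.

\begin{lemma}\label{lem:acute}
The trapped points in any one component of an open set $U\subseteq\Sph^{n-1}$ have measure at most $2^{-n/2}$.
\end{lemma}

\begin{proof}
Let $A$ be the set of these points. For $\bu\in A$, the function $\bv\mapsto\bu\cdot\bv$ has no zero on the component and is positive at $\bu$, so it is positive on the whole component. Hence any two points of $K=\{s\bu:0\le s\le1,\ \bu\in\overline A\}$ have nonnegative inner product. It follows that $K-K$ lies in the ball of radius $\sqrt2$. If $\omega$ is the volume of the unit ball, the Brunn--Minkowski inequality gives
\[
2^n\sigma(A)\,\omega\le2^n\vol(K)\le\vol(K-K)\le2^{n/2}\omega. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
Set
\[
H=4D+4,\quad\theta=\frac1{2H},\quad m=\Big\lceil\log_2\frac{2H^2}{\eps}\Big\rceil,\quad N=(2H)^m,\quad n=\Big\lceil\frac8{\theta^2}\log_2\frac{2N}{\eps}\Big\rceil .
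\]
Choose a maximal family of vectors $\bw_i\in\Sph^m$ with $|\bw_i\cdot\bw_j|\le\cos\theta$ for $i\ne j$. The caps of radius $\theta$ around the points $\pm\bw_i$ cover $\Sph^m$. By~\eqref{eq:cap}, the family has at least $\theta^{-m}=N$ members, and we keep $N$ of them.

Let $\bX$ be an $n\times(m+1)$ Gaussian matrix, which has rank $m+1$ almost surely, and put $\bu_i=\bX\bw_i/\|\bX\bw_i\|_2$. Each $\bu_i$ is uniform on $\Sph^{n-1}$. We bound the number of trapped $\bu_i$ using two observations.

\emph{The points meet few components.}
All the $\bu_i$ lie in the range $V$ of $\bX$. The set $U\cap V$ is the projection of
\[
\big\{(\bu,s)\in V\times\R:\ \|\bu\|_2^2=1,\ \ s^2(p(\bu)^2-\tau^2)=1\big\}.
\]
This is a zero set of polynomials of degree at most $2D+2$ in $m+2$ variables. By Fact~\ref{fact:milnor} it has at most $H^{m+2}$ components. So at most $H^{m+2}$ components of $U$ contain one of the $\bu_i$.

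\emph{Two points are rarely trapped together.}
Let $A_1,A_2,\dots$ be the sets of trapped points in the different components of $U$, and let $A$ be their union. For $i\ne j$, the Gaussians $\bX\bw_i$ and $\bX\bw_j$ have correlation at most $\cos\theta$ in absolute value. Also $2/(1+\cos\theta)=1+\tan^2(\theta/2)\ge1+\theta^2/4$. Apply Fact~\ref{fact:hyper}(ii) to the cone over each $A_l$, whose Gaussian measure is $\sigma(A_l)$, and then use Lemma~\ref{lem:acute}:
\[
\pr[\bu_i,\bu_j\text{ lie in the same }A_l]\le\sum_l\sigma(A_l)^{1+\theta^2/4}\le2^{-n\theta^2/8}.
\]

Suppose that $A_l$ contains $N_l$ of the points. We have $N_l\le1+\binom{N_l}2$, and at most $H^{m+2}$ of the $N_l$ are nonzero. Summing over these and taking expectations gives
\[
N\sigma(A)\le H^{m+2}+N^2\,2^{-n\theta^2/8}.
\]
Therefore $\sigma(A)\le H^22^{-m}+N2^{-n\theta^2/8}\le\eps$.
\end{proof}

\section{Learning by Label Propagation}\label{sec:algorithm}

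We now give the algorithm. Put $\eps_0=\eps/2000$, and let $n$ be given by Theorem~\ref{thm:sphere} with error $\eps_0$. By Fact~\ref{fact:cw}, we can choose $\tau=c\eps_0^D<1$ so that $\pr[|P(\bx)|\le2\tau]\le\eps_0$ for every unit $P\in\cP_D(\R^d)$. Set
\[
L=D\sqrt{(n+1)^D/\eps_0},\qquad\rho=\frac{\tau}{4L},\qquad\lambda=(\rho/\pi)^{n-2},\qquad M=\Big\lceil\frac{\ln(1/\eps_0)}{\lambda}\Big\rceil .
\]
Let $\cV$ be a $\rho$-net of $\Sph^{n-1}$ that contains $\be_1$ and $\be_2$. Normalizing the points of a cubic grid gives one of size at most $(C\sqrt n/\rho)^n$. Finally, choose $\eta$ so that the right side of~\eqref{eq:sound} is at most $\eps_0/(M|\cV|^2)$. Both $n$ and $\log(1/\rho)$ are $O_{k,r}(\log(1/\eps))$, so we can arrange that
\begin{equation}\label{eq:sizes}
M,\ |\cV|,\ 1/\eta\ \le\ 2^{O_{k,r}(\log^2(1/\eps))}.
\end{equation}

\begin{definition}[Linked matrices]
Given $P$ and a matrix $\bY\in\R^{d\times n}$, form a graph on $\cV$ as follows. Two distinct points at distance at most $3\rho$ are adjacent if $|P(\bY\bv)|\ge\tau$ for all $\bv$ on the shortest arc between them. We say that $\bY$ is \emph{linked} if $\be_1$ and $\be_2$ are connected in this graph.
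\end{definition}

\begin{algorithm}[H]
\caption{\textsc{LabelPropagation}}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $k,r,\eps$, and examples of $f\in\cH_{k,r}$.
\State Compute the polynomial $P$ of Theorem~\ref{thm:boundary} with parameter $\eta$.
\State For $j=1,\dots,M$, draw a fresh example $(\bx_j,f(\bx_j))$ and a $d\times(n-2)$ Gaussian matrix $\bW_j$.
\State \textbf{Return} the following hypothesis $h$. On input $\bx$, find the first $j$ for which $\bY_j(\bx)=[\,\bx\ \ \bx_j\ \ \bW_j\,]$ is linked, and output $f(\bx_j)$. If there is no such $j$, output $0$.
\end{algorithmic}
\end{algorithm}

In the next two lemmas, $P$ is a fixed unit polynomial in $\cP_D(\R^d)$. Probabilities are over the $\bx_j$, the $\bW_j$ and an independent standard Gaussian test point $\bx$. Thus each $\bY_j(\bx)$ is a Gaussian matrix.

\begin{lemma}[Links preserve labels]\label{lem:correct}
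If $P$ satisfies~\eqref{eq:sound}, then the probability that some $\bY_j(\bx)$ is linked while $f(\bx_j)\ne f(\bx)$ is at most $\eps_0$.
\end{lemma}

\begin{proof}
If this happens for $\bY=\bY_j(\bx)$, then some edge $\{\bu,\bu'\}$ of the graph has $f(\bY\bu)\ne f(\bY\bu')$. Fix $j$ and a pair $\bu,\bu'\in\cV$ at distance $\theta\in(0,3\rho]$. Write $\bu'=\bu\cos\theta+\bv\sin\theta$ with a unit vector $\bv\perp\bu$. The vectors $\bY\bu$ and $\bY\bv$ are independent standard Gaussians, so $t\mapsto\bY(\bu\cos t+\bv\sin t)$ is a Gaussian circle. By~\eqref{eq:sound}, the pair is an edge with different labels with probability at most $\eps_0/(M|\cV|^2)$. Now take a union bound over $j,\bu,\bu'$.
\end{proof}

\begin{lemma}[Links exist]\label{lem:exist}
The probability that no $\bY_j(\bx)$ is linked is at most $4\eps_0$.
\end{lemma}

\begin{proof}
For $\bY\in\R^{d\times n}$, let $p(\bu)=P(\bY\bu)$ and $U=\{\bu\in\Sph^{n-1}:|p(\bu)|>2\tau\}$. Call $\bY$ \emph{good} if $\be_1\in U$, the point $\be_1$ is not trapped, and $p$ is $L$-Lipschitz on the sphere.

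\paragraph{Step 1: A Gaussian matrix is good with probability at least $1-3\eps_0$.}
By the choice of $\tau$, we have $\pr[\be_1\notin U]\le\eps_0$. The law of $p$ is rotation invariant. So the probability that $\be_1$ is trapped equals the expected measure of the trapped set, which is at most $\eps_0$ by Theorem~\ref{thm:sphere}.

For the last condition, let $(\phi_i)$ be an $L_2(\sigma)$-orthonormal basis of the polynomials of degree at most $D$ restricted to the sphere. The function $\sum_i\phi_i^2$ is rotation invariant, so it equals the dimension of this space, which is at most $(n+1)^D$. Cauchy--Schwarz gives $\max p^2\le(n+1)^D\int p^2\,d\sigma$, and $\E\int p^2\,d\sigma=\|P\|^2=1$. By Bernstein's inequality on great circles, the Lipschitz constant of $p$ is at most $D\max|p|$. By Markov's inequality, it exceeds $L$ with probability at most $\eps_0$.

\paragraph{Step 2: Rounding a path to the net.}
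Suppose that $\bY$ is good and that the component of $\be_1$ in $U$ has a point within distance $\rho$ of $\be_2$. We claim that $\bY$ is linked. Components of $U$ are path connected. So there are points $\bv_0=\be_1,\bv_1,\dots,\bv_s$ in $U$, with consecutive distances at most $\rho$, such that $\bv_s$ is within $\rho$ of $\be_2$. Choose $\bu_i\in\cV$ within $\rho$ of $\bv_i$, with $\bu_0=\be_1$ and $\bu_s=\be_2$. The arc from $\bu_i$ to $\bu_{i+1}$ has length at most $3\rho$ and stays within $4\rho$ of $\bv_i$. On this arc $|p|\ge2\tau-4\rho L=\tau$. Hence $\bu_i$ and $\bu_{i+1}$ are equal or adjacent, which proves the claim.

\paragraph{Step 3: Reaching the labeled example.}
Let $\bY$ be good, and let $\bv\perp\be_1$ lie in the component of $\be_1$. Let $\bO$ be a uniformly random orthogonal matrix that fixes $\be_1$. Then $\bY\bO$ is good, and for this matrix the component of $\be_1$ contains $\bO^{-1}\bv$. This point is uniform on the $(n-2)$-sphere orthogonal to $\be_1$. By~\eqref{eq:cap} and Step~2, $\bY\bO$ is linked with probability at least $\lambda$.

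Now let $\bY$ be a Gaussian matrix independent of $\bO$, and put $\alpha(\bx)=\pr[\bY\text{ is good}\mid\bY\be_1=\bx]$. Given the first column, $\bY$ and $\bY\bO$ have the same law. Therefore
\[
\pr[\bY\text{ is linked}\mid\bY\be_1=\bx]\ge\lambda\,\alpha(\bx).
\]
Given $\bx$, the matrices $\bY_j(\bx)$ are independent. The function $\alpha\mapsto(1-\lambda\alpha)^M$ is convex on $[0,1]$, so the probability that none of them is linked is at most
\[
\E\big[(1-\lambda\alpha(\bx))^M\big]\le\E[1-\alpha(\bx)]+(1-\lambda)^M\le3\eps_0+\eps_0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability at least $0.99$, the polynomial $P$ satisfies~\eqref{eq:sound}. Fix such a $P$. By Lemmas~\ref{lem:correct} and~\ref{lem:exist}, the expected error of $h$ is at most $5\eps_0=\eps/400$. By Markov's inequality, Algorithm~\ref{alg:main} therefore returns a hypothesis of error at most $\eps/4$ with overall probability at least $0.98$.

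Run the algorithm independently $O(\log(1/\delta))$ times and output the majority vote. By Hoeffding's inequality, with probability at least $1-\delta$, at least three quarters of the hypotheses have error at most $\eps/4$. Wherever the vote is wrong, at least a quarter of all the hypotheses belong to this group and are wrong. By Markov's inequality, the vote has error at most $\eps$.

It remains to bound the cost of one run. Computing $P$ takes $Cd^{O(D)}\mathrm{poly}(1/\eta)$ examples and time, and the algorithm then draws $M$ examples and $M$ matrices. Evaluating $h$ requires a search in $M$ graphs on $\cV$. To test an edge, we compute the restriction of $P$ to a circle in $Cnd^{O(D)}$ operations and check that $P^2-\tau^2\ge0$ on an arc. After the substitution $s=\tan(t/2)$, this is a sign question for a univariate polynomial of degree at most $4D$ on an interval, which Sturm sequences decide in $C$ operations. By~\eqref{eq:sizes}, all these costs are at most $d^{O(kr)}2^{O_{k,r}(\log^2(1/\eps))}$.
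\end{proof}

\end{document}
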